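# Averaging and the Limits of Interval Arithmetic for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval bound propagation (IBP) is a standard way to certify that a neural network is robust. Mirman, Baader and Vechev showed that it has a limit no choice of network removes. If a ReLU network is constant on a compact set, then IBP already reports that constant as a possible output on some box strictly inside the set's bounding box. Consequently, a dataset of three points has no completely provable classifier.

We give a short proof of this theorem at full strength. The proof follows one number per neuron, its average over finitely many points of the set, and shows that this number stays in the neuron's interval when the bounding box shrinks slightly. It works for every continuous monotone activation. We also give a short proof of the same authors' bound for one hidden layer, lowering the number of points needed from $\lceil 2/\alpha\rceil+5$ to $\lceil 1/\alpha\rceil+4$.

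## 1 Introduction

Exact verification of neural networks is NP-hard [KBD+17], so verifiers often compute an over-approximation of the possible outputs. Interval analysis [Moo66] is among the cheapest ways to do this, and it is widely used for certification and certified training [GMT+18, MGV18, GDS+18]. Every continuous function on a compact domain can be approximated by a network whose interval analysis is nearly exact [BMV20, WAPJ22]. In contrast, Mirman, Baader and Vechev [MBV21, MBV22] proved that exactness is out of reach, even for classifying three points on a line. Their proof constructs an uncertifiable input box by working backwards through the network, which suggests a question:

> *Is there a direct description of the spurious values that interval analysis must admit?*

There is: they are averages of true values. Consider
$$f(x)=1-\operatorname{ReLU}(x)-\operatorname{ReLU}(-x),$$
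which is positive exactly on $(-1,1)$. Averaged over the inputs $-1$ and $1$, each ReLU has value $\tfrac12$ and the output has value $0$. No input makes both ReLUs equal to $\tfrac12$. However, each takes this value somewhere on $[-\tfrac12,\tfrac12]$, so interval analysis on that box cannot exclude the output $0$. We show that the averages survive in the same way in every network.

**Main contributions.** We give self-contained proofs of both impossibility results of [MBV21]:

- **General impossibility (Theorem 5.2 and Corollary 5.4).** We prove the imprecision theorem for all architectures, all input and output dimensions and all non-empty compact sets, and deduce the three-point impossibility. The argument rests on one short lemma about averages (Lemma 5.1).
- **One-layer impossibility (Theorem 4.2).** A ReLU network with one hidden layer can be certified at radius $\alpha$ on $k$ alternately labeled points, spaced $2$ apart and fitted exactly, only if $k<1/\alpha+4$.

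The first is the main result, and its proof does not depend on Section 4.

## 2 Problem Motivation

The theorem of [MBV21] began a line of work on which functions admit a network that a given verifier analyzes exactly. In one variable, [BMMV24] showed that monotone continuous piecewise linear functions do admit exact interval analysis, and studied stronger single-neuron relaxations. Multi-neuron relaxations are treated in [MZV26]. For floating-point networks, [HLP+25] showed that exact interval analysis is possible, so the theorem depends on real arithmetic.

The closest earlier work, and the only earlier proof we know, is that of Mirman, Baader and Vechev. Our comparison and statement numbers refer to their arXiv version [MBV21]. Their proof has three parts:

1. Six lemmas establish properties of containment in a relative interior.
2. A seven-case structural induction pulls boxes backwards through a network (their Lemma 5.9). At an addition, it splits the target interval between the summands. At a duplication, it merges two targets into one.
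3. A second seven-case induction derives the theorem.

We keep their statement, including its use of the relative interior, and their deduction of the three-point corollary. We use none of the three parts. Averages need no splitting because they add, and they need no merging because each neuron has only one. What remains is a continuity argument and three short checks.

It is well known that a convex relaxation must admit convex combinations of reachable values. This underlies the barriers in [SYZ+19, MZV26]. That fact does not suffice here, because the inputs we average can lie outside the box being analyzed.

## 3 Background

This section fixes notation and recalls how interval analysis acts on a network.

### 3.1 General Notation

A *box* with center $c\in\mathbb R^n$ and radius $r\in\mathbb R^n_{\ge0}$ is a set $B=\prod_i[c_i-r_i,\,c_i+r_i]$. We write $B|_i$ for its $i$-th factor. The smallest box containing a bounded non-empty set $N$ is $\mathcal H_\infty(N)$. The image of a set $S$ under $g$ is $g[S]$, and sums and scalar multiples of sets are taken elementwise.

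The *relative interior* of a box is obtained by deleting the endpoints of each factor of positive length. Following [MBV21], $M\sqsubset B$ means that $M$ lies in the relative interior of $B$. For $0<t<1$, let
$$B_t:=c+t(B-c)$$
be the box with the same center and radius $tr$. Then $B_t\sqsubset B$, even if some $r_i$ are zero.

### 3.2 Networks and Interval Certification (IBP)

Throughout, $\sigma\colon\mathbb R\to\mathbb R$ is continuous and monotone. The main example is $\operatorname{ReLU}(z)=\max(z,0)$.

**Definition 3.1 (Networks and Interval Analysis).** A *$\sigma$-network* on $\mathbb R^n$ is a finite list of *neurons* $v\colon\mathbb R^n\to\mathbb R$. Each has one of the forms below, where $u$ and the $u_j$ are earlier neurons. Given an input box $M$, *interval analysis* assigns a set $v^\#(M)$ to each neuron:

- *Input:* $v(x)=x_i$, and $v^\#(M):=M|_i$.
- *Affine:* $v=b+\sum_j w_ju_j$ with $b,w_j\in\mathbb R$, and $v^\#(M):=b+\sum_j w_j\,u_j^\#(M)$.
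- *Activation:* $v=\sigma\circ u$, and $v^\#(M):=\sigma[u^\#(M)]$.

The output $f=(f_1,\dots,f_m)$ is a tuple of neurons, and $f^\#(M):=f_1^\#(M)\times\dots\times f_m^\#(M)$.

This covers every network of [MBV21, Definitions 3.2 and 3.3], with the same $f^\#$. To see this, list the scalar operations of such a network in order of evaluation. Constants, multiplications by constants and additions are affine neurons. Duplication and sequential and parallel composition only determine which earlier values, or intervals, each operation reads.

**Proposition 3.2 (Soundness).** Every neuron $v$ is continuous, and for every box $M$ the set $v^\#(M)$ is an interval containing $v[M]$.

*Proof.* All three properties hold for inputs. They are preserved by affine combinations and by applying the continuous map $\sigma$. ∎

## 4 Limits for One Hidden Layer

We first bound the number of alternating points that can be certified with a single hidden layer. The setting is that of [MBV21, Definitions 4.1 and 4.2].

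**Definition 4.1.** The $j$-th *flip* is the point $x_j:=2j$ with label $l_j:=(-1)^j$. A *single-layer ReLU-network* has the form
$$f=d+\sum_i g_i,\qquad g_i(x)=a_i\operatorname{ReLU}(w_ix+b_i).$$
Let $I_j:=[x_j-\alpha,\,x_j+\alpha]$. The network *provably $\alpha$-robustly classifies $k$ flips* if, for $j=1,\dots,k$, we have $f(x_j)=l_j$ and every element of $f^\#(I_j)$ has sign $l_j$.

We use the idea from [MBV21, Lemma 4.4] that imprecision accumulates at the two outermost flips. We measure it by summing the changes in the slope of $f$.

**Theorem 4.2 (One-Layer Bound).** Let $\alpha\in(0,1]$. If a single-layer ReLU-network provably $\alpha$-robustly classifies $k$ flips, then $k<1/\alpha+4$.

*Proof.* We may assume $k\ge5$. Let $K$ be the set of indices $i$ with $w_i\ne0$ whose kink $-b_i/w_i$ lies in $[x_2,x_{k-1}]$.

For $2\le j\le k-2$, the piecewise linear function $f$ has mean slope $l_{j+1}$ on $(x_j,x_{j+1})$. So this interval contains a point $s_j$, not a kink of any $g_i$, with $l_{j+1}f'(s_j)\ge1$. Between each of the $k-4$ consecutive pairs of these points, $f'$ changes by at least $2$. Each $g_i'$ changes only at its kink, and there by $|a_iw_i|$. Hence
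$$\sum_{i\in K}|a_iw_i|\ge2(k-4).\tag{1}$$

Each $g_i$ is a chain of one-argument operations, so $g_i^\#(I_j)=g_i[I_j]$. Therefore
$$f^\#(I_j)=l_j+\sum_i\bigl(g_i[I_j]-g_i(x_j)\bigr),$$
where every set in the sum contains $0$. If $i\in K$ and $w_i>0$, the $i$-th ReLU is active on all of $I_k$, so for $j=k$ the $i$-th set is $\alpha|a_iw_i|\cdot[-1,1]$. If $i\in K$ and $w_i<0$, the same holds for $j=1$.

One of these two groups of indices carries at least half of the sum in (1). So, for $j=1$ or $j=k$,
$$f^\#(I_j)\supseteq l_j+\alpha(k-4)\cdot[-1,1].$$
Since $0\notin f^\#(I_j)$, we get $\alpha(k-4)<1$. ∎

In particular, $k\ge\lceil2/\alpha\rceil+5$ is impossible, which is [MBV21, Theorem 4.6].

## 5 Complete Interval Provability Fails for Every Network

We now turn to the main result. We prove the lemma on averages, apply it to a set on which the network is constant, and then specialize to three points.

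### 5.1 Averages Survive Shrinking

**Lemma 5.1 (Averaging).** Fix a $\sigma$-network and a finite non-empty set $P\subset\mathbb R^n$. Let $B=\mathcal H_\infty(P)$, and for each neuron $v$ let
$$\bar v:=\frac1{|P|}\sum_{p\in P}v(p).$$
Then there is $t\in(0,1)$ such that $\bar v\in v^\#(B_t)$ for every neuron $v$.

*Proof.* Suppose first that $v$ is not constant on $P$. Then $v(p)<\bar v<v(q)$ for some $p,q\in P$. Let $c$ be the center of $B$. By continuity, for all $t<1$ close enough to $1$,
$$v\bigl(c+t(p-c)\bigr)<\bar v<v\bigl(c+t(q-c)\bigr).$$
Both arguments lie in $B_t$. By soundness, the interval $v^\#(B_t)$ contains both outer values, so it contains $\bar v$. There are finitely many neurons, so we can fix one $t$ that works for all such $v$.

Now suppose that $v$ is constant on $P$. By induction along the list of neurons, we may assume the claim for all earlier neurons.

*Case (Input):* $v(x)=x_i$. Every point of $P$ has $i$-th coordinate $\bar v$, so $v^\#(B_t)=B_t|_i=\{\bar v\}$.

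*Case (Affine):* $v=b+\sum_jw_ju_j$. Averaging is linear, so $\bar v=b+\sum_jw_j\bar u_j\in v^\#(B_t)$.

*Case (Activation):* $v=\sigma\circ u$. The monotone function $\sigma$ equals $\bar v$ at both $\min u[P]$ and $\max u[P]$, and $\bar u$ lies between these. So $\bar v=\sigma(\bar u)\in v^\#(B_t)$. ∎

### 5.2 Imprecision from Non-Invertibility

For $\sigma=\operatorname{ReLU}$, the next statement is [MBV21, Theorem 5.10].

**Theorem 5.2 (Interval Imprecision).** Let $f\colon\mathbb R^n\to\mathbb R^m$ be a $\sigma$-network, let $y\in\mathbb R^m$, and let $N\subseteq f^{-1}(y)$ be compact and non-empty. Then some box $M\sqsubset\mathcal H_\infty(N)$ satisfies $y\in f^\#(M)$.

*Proof.* For each coordinate, choose a point of $N$ that minimizes it and a point that maximizes it. These points form a finite set $P\subseteq N$ with $B:=\mathcal H_\infty(P)=\mathcal H_\infty(N)$. Each output neuron $f_i$ has average $y_i$ on $P$. Lemma 5.1 gives $t\in(0,1)$ with $y\in f^\#(B_t)$, and we take $M=B_t$. ∎

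### 5.3 Implications for Classification

We recall the notion of complete provability from [MBV21, Definition 5.11].

**Definition 5.3.** Let $x_1,\dots,x_k\in\mathbb R^n$ have labels $l_1,\dots,l_k\in\{-1,1\}$, and let $\delta=\frac12\min_{i\ne j}\|x_i-x_j\|_\infty$. A network $f\colon\mathbb R^n\to\mathbb R$ is a *completely $\nu$-robust classifier* if every element of $f[M]$ has sign $l_i$ whenever $M$ is a closed $l_\infty$-ball about $x_i$ of radius less than $\nu\delta$. It is *completely $\nu$-provable* if the same also holds for $f^\#(M)$.

The following is [MBV21, Corollary 5.12], extended to all continuous monotone $\sigma$.

**Corollary 5.4 (Three Points Suffice).** No $\sigma$-network is a completely $1$-provable classifier for $D=\{(-2,-1),(0,1),(2,-1)\}$.

*Proof.* Here $\delta=1$, so such a network $f$ is positive on $(-1,1)$ and negative on $(-3,-1)$ and $(1,3)$. By continuity, $f(-1)=f(1)=0$. Lemma 5.1 with $P=\{-1,1\}$ gives $t\in(0,1)$ with $0\in f^\#([-t,t])$. This contradicts provability at the data point $0$. ∎

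The network in the introduction is a completely $1$-robust classifier for $D$. So the specification can be met, and only its verification by intervals is impossible.

## 6 Discussion and Future Work

Neither assumption on $\sigma$ can be dropped. For the non-monotone activation $\sigma(z)=|z|$, interval analysis of $1-\sigma(x)$ is exact, so this network is completely $1$-provable on $D$. For the discontinuous step $\sigma=\mathbf 1_{(0,\infty)}$, the network $\sigma(1-x)+\sigma(1+x)-\frac32$ is completely $1$-provable on $D$, because both steps are constant on each of the relevant balls.

The factor $t$ in Lemma 5.1 must depend on the network. Given $s\in(0,1)$, the network
$$f(x)=1-\frac{\operatorname{ReLU}(x-s)+\operatorname{ReLU}(-x-s)}{1-s}$$
vanishes at $\pm1$, yet $f^\#([-t,t])=\{1\}$ for all $0<t\le s$.

The averages satisfy every affine relation between the neurons, although interval analysis records none of these relations. It would be interesting to know which relational abstract domains can be limited by a similar argument.

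## 7 Conclusion

We reproved the impossibility theorem of Mirman, Baader and Vechev from one observation: interval analysis on a slightly shrunken bounding box still admits the average value of every neuron. The proof needs only continuity and monotonicity of the activation. A separate count of slope changes gives their one-layer bound with a better constant.
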